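# An Approximation Scheme for Metric-Fair Active Learning of Sparse Halfspaces under Isotropic Log-Concave Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for metric-fair active learning of sparse halfspaces assume a halfspace that is perfectly fair and almost perfectly accurate, and they give up sparsity of the output in order to keep it fair. We remove these restrictions. Let the instances be isotropic log-concave in $\mathbb R^d$, and let the labels and the fairness metric be arbitrary. Suppose that some $t$-sparse homogeneous halfspace is unfair on at most an $\alpha$ fraction of pairs, and let $\mathrm{OPT}$ be the least error of such a halfspace. For any fixed $\mu,\beta>0$, we give a polynomial-time active learner that returns a $t$-sparse halfspace with error at most $(1+\mu)\mathrm{OPT}+\epsilon$. Its scores violate the metric by more than a factor $1+\beta$ on at most an $\alpha+\beta$ fraction of pairs. It queries $(2t)^{\mathrm{poly}(1/\mu)}\cdot\log d\cdot\tilde O(\log\frac1\epsilon)$ labels, whatever the fairness requirement. The exponent of the running time is polynomial in $1/\mu$ and $1/\beta$. The analysis uses the recent proof of the Kannan–Lovász–Simonovits conjecture.

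## 1. Introduction

A linear rule that makes decisions about people faces several demands. It should be accurate, it should treat similar individuals similarly (Dwork et al., 2012), and it should read few attributes. When labels are costly, it must also be learned from few of them.

Shen, Cui and Wang (2022) asked whether these demands are compatible. They combined margin-based active learning with the probably approximately correct and fair (PACF) model of Yona & Rothblum (2018). That model asks the learner to compete with the best fair hypothesis under arbitrary labels. Their theorems concern the case in which a perfectly fair halfspace has error below a small constant times $\epsilon$, so that fairness and accuracy do not conflict. Their output is also not sparse: as they point out, the fairness analysis does not survive hard thresholding.

We treat the general case, where the fairness constraint may exclude every accurate halfspace. Three non-convex objects then meet: the $0/1$ error, the $0/1$ fairness error, and the sparsity constraint. Convex surrogates lose constant factors, and enumerating supports takes time $d^{\Omega(t)}$ when $t$ is much smaller than $d$. We show that all three can be handled together to any fixed precision, in polynomial time and with a number of labels logarithmic in $d$.

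### 1.1. Formal setup

Let $D$ be a distribution on $\mathbb R^d\times\{-1,1\}$ with marginal $D_X$, where $d\ge2$. The learner draws unlabeled instances and may ask for the label of any instance it has drawn. For $1\le t\le d$, put
$$\mathcal H_t=\{w:\|w\|_2=1,\ \|w\|_0\le t\},\qquad \mathrm{err}_D(w)=\Pr_D(\mathrm{sign}(w\cdot x)\ne y).$$
The learner can evaluate a measurable function $\zeta:\mathbb R^d\times\mathbb R^d\to[0,\infty)$. We call $\zeta$ the metric, although no metric axiom is used.

**Definition 1** (Fair benchmark). The fairness error of $w$ is
$$f_\zeta(w)=\Pr_{x,x'\sim D_X}\big(|w\cdot x-w\cdot x'|>\zeta(x,x')\big),$$
where $x,x'$ are independent. Let $\mathcal H_t^\alpha=\{w\in\mathcal H_t:f_\zeta(w)\le\alpha\}$ and $\mathrm{OPT}=\min_{w\in\mathcal H_t^\alpha}\mathrm{err}_D(w)$.

This is the fairness error of Shen et al. (2022), except that we do not require $\zeta\le1$. Under that normalization no unit vector is perfectly fair for isotropic data, since $\mathbb E(w\cdot x-w\cdot x')^2=2$.

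### 1.2. Main results

**Assumption 1.** $D_X$ is isotropic log-concave, and $\mathcal H_t^\alpha$ is nonempty.

The learner knows neither $D_X$ nor $\mathrm{OPT}$. Nothing is assumed about the labels.

**Theorem 2** (Theorem 6, informal). *Under Assumption 1, an active learner finds $\hat w\in\mathcal H_t$ with*
$$\mathrm{err}_D(\hat w)\le(1+\mu)\mathrm{OPT}+\epsilon,\qquad f_{(1+\beta)\zeta}(\hat w)\le\alpha+\beta .$$
*It uses $(2t)^{\mathrm{poly}(1/\mu)}\cdot\log d\cdot\tilde O(\log\frac1\epsilon)$ labels and time $d^{\mathrm{poly}(1/(\mu\beta))}\mathrm{poly}(1/\epsilon)$.*

The factor $1+\beta$ can be moved from the metric to the score. The vector $\hat w/(1+\beta)$ defines the same classifier and has fairness error at most $\alpha+\beta$ for $\zeta$ itself. Setting all three precision parameters to $\epsilon/2$ gives an additive guarantee.

**Corollary 3.** *Under Assumption 1, one can find, with probability $1-\delta$, a vector $\hat w\in\mathcal H_t$ with $\mathrm{err}_D(\hat w)\le\mathrm{OPT}+\epsilon$ and $f_{(1+\epsilon)\zeta}(\hat w)\le\alpha+\epsilon$. This takes $(2t)^{\mathrm{poly}(1/\epsilon)}\log\frac d\delta$ examples and time $d^{\mathrm{poly}(1/\epsilon)}\mathrm{polylog}\frac1\delta$.*

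For $\alpha=1$ the fairness constraint disappears. Even in that case, the published attribute-efficient algorithms known to us reach only a constant multiple of $\mathrm{OPT}$.

*Table 1.* **Comparison with the closest guarantees.** "ILC" means isotropic log-concave, and $c$ is a small constant.

| Work | Marginal | Error | Labels | Output | Fair benchmark |
|---|---|---|---|---|---|
| Daniely (2015) | sphere | $(1+\mu)\mathrm{OPT}+\epsilon$ | $d^{\mathrm{poly}(1/\mu)}\mathrm{polylog}\frac1\epsilon$ | improper | none |
| Diakonikolas et al. (2021a) | Gaussian | $(1+\mu)\mathrm{OPT}+\epsilon$ | $d^{\mathrm{poly}(1/\mu)}\mathrm{poly}\frac1\epsilon$ | dense | none |
| Zhang (2018) | ILC | $\epsilon$ if $\mathrm{OPT}\le c\epsilon$ | $t\,\mathrm{polylog}(d,\frac1\epsilon)$ | $t$-sparse | none |
| Shen et al. (2022) | ILC | $\epsilon$ if $\mathrm{OPT}\le c\epsilon$ | $t\,\mathrm{polylog}(d,\frac1\epsilon,\frac1\alpha)$ | dense | perfectly fair |
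| **This work** | ILC | $(1+\mu)\mathrm{OPT}+\epsilon$ | $(2t)^{\mathrm{poly}(1/\mu)}\log d\,\tilde O(\log\frac1\epsilon)$ | $t$-sparse | $\alpha$-fair, slack $\beta$ |

The stronger guarantee has a price. Our label bound is polynomial in $t$ rather than linear, and our running time is polynomial only for fixed $\mu$ and $\beta$. Some growth of the exponent is expected: already for $t=d$ and Gaussian data, statistical query algorithms need complexity $d^{(1/\epsilon)^{\Omega(1)}}$ to reach $\mathrm{OPT}+\epsilon$ (Diakonikolas et al., 2021b).

### 1.3. Overview of our techniques

**1) Linear certificates for non-convex losses.** Given a vector $u$, we compute polynomially many test vectors. If $v$ is nearly orthogonal to all of them, the loss at $u+v$ is nearly what it would be if $v\cdot x$ were independent Gaussian noise of variance $\|v\|_2^2$. Matching the error and the fairness of an unknown vector thus reduces to linear inequalities and one norm condition. The test vectors come from random contractions of cumulant tensors.

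**2) Attribute-efficient estimation.** With a sample size logarithmic in $d$, these tensors can be estimated only entrywise, whereas the contraction argument needs spectral bounds. We replace each estimate by an entrywise close tensor that satisfies those bounds. This suffices on an $\ell_1$-ball.

**3) Sparse rounding.** We must then satisfy polynomially many linear inequalities with at most $t$ nonzero coordinates. Plain randomized rounding can fail on about $\log d$ large coordinates, and guessing their positions takes quasi-polynomial time. We solve a linear program that spreads the fractional solution as much as possible. Either it is spread enough to be rounded, or it reveals part of the unknown vector at a polynomial guessing cost.

**4) Localization without whitening.** Label savings come from sampling in thin bands. Restoring isotropy in a band would destroy sparsity. We show that this is unnecessary, because the covariance of every central band is within constant Frobenius distance of the identity.

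### 1.4. Roadmap

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 gives the algorithm, Section 5 its guarantees, and Section 6 some open questions. Complete proofs are in the appendices.

## 2. Related Works

**Fairness.** Yona & Rothblum (2018) proved that approximate metric-fairness generalizes. Their efficient learners use a convex surrogate and compete with a benchmark that is multiplicatively fairer than the output. For the unrelaxed benchmark they give an exponential-time learner. Active metric-fair learning was studied by Shen et al. (2022) and Cao & Lan (2022). Camilleri et al. (2023) consider group fairness.

**Active and agnostic learning.** We follow the margin-based framework of Balcan et al. (2007). Awasthi et al. (2017) made it robust to adversarial noise, and Zhang (2018) obtained attribute-efficient label bounds. Kalai et al. (2008) reach $\mathrm{OPT}+\epsilon$ improperly under log-concave marginals. Daniely (2015) combined their method with localization to obtain an approximation scheme on the sphere. Proper learners for Gaussian data are due to Diakonikolas et al. (2021a) and Tikhonov & Vasilyan (2026). For log-concave data, Zheng (2026) gives a constant-factor proper learner for affine halfspaces, and Diakonikolas et al. (2026) study multi-index models through partial learners.

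**Techniques.** Splitting a linear form into a structured part and a nearly Gaussian part goes back to the critical index method (Servedio, 2007), and it underlies the Gaussian proper learners above. Iterating a Poincaré inequality to control polynomials appears in Kothari & Steinhardt (2017) and Liu & Li (2022). The tensors of Lemma 10 also appear in work on the KLS conjecture (e.g., Li & Zadik, 2026), and we claim no novelty for that lemma. Contracting a tensor with Gaussian vectors that happen to correlate with a hidden direction is an idea from tensor decomposition (Barak et al., 2015; Ma et al., 2016). Our estimation step follows the Dantzig selector (Candès & Tao, 2007). Our rounding combines randomized rounding (Raghavan & Thompson, 1987) with a dichotomy in the spirit of spread families (Alweiss et al., 2021).

## 3. Preliminaries

The letters $c,C$ denote absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a finite set $\mathcal A\subset\mathbb R^d$, let $\|v\|_{\mathcal A}=\max_{a\in\mathcal A}|a\cdot v|$. Put
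$$K=\{z:\|z\|\le2,\ \|z\|_1\le4\sqrt t\},\qquad \phi(s)=\min\{1,\max\{0,s\}\}.$$
The set $K$ contains every $2t$-sparse vector of norm at most $2$.

We count arithmetic operations on reals. Gaussian sampling, elementary functions, singular value decomposition, linear programming and projection onto $K$ are treated as exact polynomial-time primitives.

**Definition 4** (Task). A log-concave distribution on $\mathbb R^d$ is *regular* if
$$\mathrm{Var}(h)\le\psi^2\,\mathbb E\|\nabla h\|^2\ \text{ for all smooth }h,\qquad\|\mathbb Ex\|\le\psi,\qquad\|\mathrm{Cov}(x)-I\|_F\le\psi,$$
where $\psi\ge1$ is the absolute constant of Lemma 9. An *$L$-task* is a random pair $(x,\ell)$ in which $x$ is regular and $\ell:\mathbb R\to[0,1]$ is $L$-Lipschitz and piecewise linear with $O(1)$ pieces. The function $\ell$ may depend on $x$ arbitrarily. The *risk* of the task is $\mathcal L(z)=\mathbb E\,\ell(z\cdot x)$.

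**Definition 5** (Certificate). A finite subset $\mathcal A$ of the unit ball is a *$(\rho,\tau)$-certificate at $u$* for a task if, for all $z,z'\in K$,
$$\|z-u\|_{\mathcal A}\le\rho,\quad\|z'-u\|_{\mathcal A}\le\rho,\quad\big|\|z\|^2-\|z'\|^2\big|\le\rho\quad\Longrightarrow\quad|\mathcal L(z)-\mathcal L(z')|\le\tau .$$

A certificate remains one if $\mathcal A$ is enlarged or $\rho$ is decreased.

## 4. Main Algorithms

### 4.1. Hyper-parameter setting

Let $c_1$ be the constant of Lemma 16(b). We set
$$\mu_0=\frac{c_1\mu}{136},\quad \bar b=C\log\frac1{\mu_0},\quad\tau_1=\frac{\mu_0}{\bar b},\quad r_k=2^{1-k},\quad k_{\max}=1+\Big\lceil\log_2\frac1\epsilon\Big\rceil,\quad\delta'=\frac{\delta}{6k_{\max}},$$
with $C$ sufficiently large. With $\rho(\cdot,\cdot)$ as in Proposition 7, let
$$\rho=\min\big\{\rho(1/\mu_0,\tau_1),\ \rho(32/\beta^2,\beta/8),\ \beta^3/1280\big\},\qquad\eta=\rho/9 .$$
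Each phase uses $m=(2t)^{\mathrm{poly}(1/\mu)}\log(d/\delta')$ labels and $n=(2t)^{\mathrm{poly}(1/\beta)}\log(d/\delta')$ training pairs. It makes $R=d^{\mathrm{poly}(1/(\mu\beta))}\log(1/\delta')$ proposals.

### 4.2. Active learning with fairness

Start from $w_0=0$. Phase $k$ searches among the vectors $w(z)=w_{k-1}+r_kz$ and queries labels only in
$$B_1=\mathbb R^d,\qquad B_k=\{x:|w_{k-1}\cdot x|\le\bar br_k\}\quad(k\ge2).$$
Let $D_k$ be $D$ conditioned on $x\in B_k$. The phase works with two tasks.

The *error task* has $(x,y)\sim D_k$, Lipschitz constant $1/\mu_0$, and risk
$$\mathcal L_1(z)=\mathbb E_{D_k}\,\phi\Big(-\frac{y\,w(z)\cdot x}{\mu_0r_k}\Big).$$
The *fairness task* needs no labels. Its instance is $(x-x')/\sqrt2$ for independent $x,x'\sim D_X$, its Lipschitz constant is at most $32/\beta^2$, and its risk is $\mathcal L_2(z)=g(w(z))$, where
$$g(w)=\mathbb E\,\phi\Big(\frac{16}{\beta^2}\big(|w\cdot(x-x')|-\zeta(x,x')\big)\Big).$$

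**Algorithm 1** (Fair sparse active learning). For $k=1,\dots,k_{\max}$:

1. Draw $m$ instances from $B_k$ by rejection sampling and query their labels. Draw $n$ unlabeled pairs.
2. Run Algorithm 2 independently $R$ times. For each output $z$ with $\|z\|\le2$ and $1\le\|w(z)\|_0\le t$, make $w(z)/\|w(z)\|$ a candidate.
3. Estimate $g$ for every candidate from $C\beta^{-2}\log(R/\delta')$ fresh pairs. Keep those whose estimate is at most $\alpha+\beta/2$. If $k\ge2$, also keep $w_{k-1}$.
4. Let $w_k$ be a kept vector with the fewest mistakes on the $m$ labeled instances. Abort if none was kept.

Return $\hat w=w_{k_{\max}}$.

### 4.3. Proposing sparse halfspaces

Put $o=-w_{k-1}/r_k$, so that $\|w(z)\|_0=\|z-o\|_0$. The subroutines CERTIFY and ROUND are defined in Appendices A and B.

**Algorithm 2** (One proposal). Set $u=0$. Repeat at most $\lfloor\eta^{-2}\rfloor+1$ times:

1. Run CERTIFY$(u)$ for the error task with accuracy $\tau_1$ and for the fairness task with accuracy $\beta/8$. Let $\mathcal A$ be the union of the two outputs and $\{w_{k-1}\}$.
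2. With probability $1/2$, return ROUND$(o,u,\mathcal A,\eta)$.
3. Otherwise draw $a$ uniformly from $\mathcal A\cup(-\mathcal A)$, and replace $u$ by the Euclidean projection of $u+\eta a$ onto $K$.

## 5. Performance Guarantees

**Theorem 6** (Main result). *Suppose Assumption 1 holds, and let $\mu,\beta,\epsilon,\delta\in(0,\frac12)$. With probability at least $1-\delta$, Algorithm 1 returns $\hat w\in\mathcal H_t$ with*
$$\mathrm{err}_D(\hat w)\le(1+\mu)\mathrm{OPT}+\epsilon,\qquad f_{(1+\beta)\zeta}(\hat w)\le\alpha+\beta .$$
*With $\Xi=\log\frac1\epsilon\cdot\log\frac{d\log(1/\epsilon)}\delta$, it uses*

- *$(2t)^{\mathrm{poly}(1/\mu)}\,\Xi$ labels,*
- *$(2t)^{\mathrm{poly}(1/(\mu\beta))}\,\Xi/\epsilon$ unlabeled instances, and*
- *time $d^{\mathrm{poly}(1/(\mu\beta))}\,\mathrm{poly}(\frac1\epsilon,\log\frac1\delta)$.*

### 5.1. Proof sketch of Theorem 6

There are three ingredients. The first two are not specific to classification or to fairness.

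**Proposition 7** (Certificates). *For $L\ge1$ and $\tau\in(0,\frac12]$ there is $\rho(L,\tau)=1/\mathrm{poly}(L/\tau)$ with the following property. Draw $(2t)^{\mathrm{poly}(L/\tau)}\log(d/\delta)$ samples of an $L$-task. With probability $1-\delta$ over the samples, for every $u\in K$, CERTIFY$(u)$ returns a $(\rho(L,\tau),\tau)$-certificate at $u$ with probability at least $3/4$ over its own coins. Its output has size $d^{\mathrm{poly}(L/\tau)}$, and its running time is $d^{\mathrm{poly}(L/\tau)}\log(1/\delta)$.*

**Proposition 8** (Sparse rounding). *Let $o,u\in\mathbb R^d$ and $\eta\in(0,\frac12]$, and let $\mathcal A$ consist of $N\ge1$ vectors in the unit ball. ROUND runs in time $\mathrm{poly}(N,d,1/\eta)$. For every $z^*$ with*
$$\|z^*-o\|_0\le t,\qquad\|z^*-u\|_{\mathcal A}\le\eta,\qquad\|z^*\|\le1,$$
*it returns, with probability at least $(Nd)^{-O(\eta^{-5})}$, a vector $z$ with*
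$$\|z-o\|_0\le t,\qquad\|z-u\|_{\mathcal A}\le9\eta,\qquad\big|\|z\|^2-\|z^*\|^2\big|\le9\eta .$$

**Lemma 9** (Bands). *For a suitable absolute constant $\psi$, every isotropic log-concave distribution is regular. So is its conditioning on $\{|\bar w\cdot x|\le b\}$, for every unit vector $\bar w$ and every $b>0$.*

Let $w^*$ attain $\mathrm{OPT}$. As long as $\|w^*-w_{k-1}\|\le r_k$, some proposal is $t$-sparse and matches both risks of $w^*$. The iterate $w_k$ then passes the fairness test and has excess error $O(\mu_0r_k)$. The target can leave the next search ball only if $r_k=O(\mathrm{OPT})$. At that point the excess error is already $O(\mu_0)\mathrm{OPT}$, and the later phases add only a geometric series. Appendix D gives the details.

## 6. Conclusion and Future Works

Under isotropic log-concave marginals, the best sparse and fair homogeneous halfspace can be approximated to any fixed precision in polynomial time. The sparsity budget is met exactly, and the label bound does not depend on the fairness requirement. We have not optimized the exponents, which are large. It remains open whether the running time can be polynomial in $1/\beta$, and how far isotropy can be relaxed.

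## A. Certificates

Fix an $L$-task. Define symmetric tensors $\kappa_j$ and $P_j(x)$ by the following expansions near $y=0$:
$$\Lambda(y)=\log\mathbb Ee^{y\cdot x}=\sum_{j\ge1}\frac{\langle\kappa_j,y^{\otimes j}\rangle}{j!},\qquad e^{y\cdot x-\Lambda(y)}=\sum_{j\ge0}\langle P_j(x),y^{\otimes j}\rangle .$$
Put $C_2=(\kappa_2-I)/2$ and $C_j=\kappa_j/j!$ for $j\ne2$. A *flattening* of a tensor is the matrix obtained by splitting its indices into row indices and column indices.

### A.1. Cumulants and Gaussian behavior

**Lemma 10.** *(i) If $F$ is a real random variable with $|F|\le1$, then $\|\mathbb E[FP_j]\|_F\le\psi^j$. (ii) For $j\ge3$, every flattening of $C_j$ with at least one index on each side has operator norm at most $(2\psi)^j$.*

*Proof.* The generating function gives $P_0=1$ and $\mathbb EP_j=0$ for $j\ge1$. Differentiating it in $x_i$ gives $\partial_i\langle P_j,S\rangle=\langle P_{j-1},S(e_i,\cdot)\rangle$ for symmetric $S$. By the Poincaré inequality and induction,
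$$\mathbb E\langle P_j,S\rangle^2\le\psi^2\sum_i\mathbb E\langle P_{j-1},S(e_i,\cdot)\rangle^2\le\psi^{2j}\|S\|_F^2 .$$
Cauchy–Schwarz yields (i). It also shows that the $d^a\times d^b$ matrix $G_{ab}=\mathbb E[P_aP_b^\top]$ has norm at most $\psi^{a+b}$. Now
$$\Lambda(y+y')-\Lambda(y)-\Lambda(y')=\log\Big(1+\sum_{a,b\ge1}\langle y^{\otimes a},G_{ab}\,y'^{\otimes b}\rangle\Big).$$
Compare the terms of bidegree $(a,b)$, where $a,b\ge1$. The corresponding flattening of $\kappa_{a+b}/(a!\,b!)$ equals
$$\Pi_a\Big(\sum_{l\ge1}\frac{(-1)^{l+1}}l\sum G_{a_1b_1}\otimes\dots\otimes G_{a_lb_l}\Big)\Pi_b .$$
Here $\Pi_a,\Pi_b$ are the orthogonal projections onto symmetric tensors, and the inner sum runs over compositions of $a$ and of $b$ into $l$ positive parts. There are at most $2^{a+b}$ terms in all, each of norm at most $\psi^{a+b}$. Since $a!\,b!\le(a+b)!$, (ii) follows. ∎

**Lemma 11.** *Let $M\ge1$, $0<\gamma\le1/(8M)$ and $\|v\|\le4$, and let $q\ge2$ be even. Let $F$ be a complex random variable with $|F|\le1$. Suppose that for $1\le j\le q$,*
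$$|\langle C_j,v^{\otimes j}\rangle|\le\gamma^j,\qquad|\langle\mathbb E[FP_j],v^{\otimes j}\rangle|\le2\gamma^j .$$
*Then for all real $\omega$ with $|\omega|\le M$,*
$$\big|\mathbb E[Fe^{\mathrm i\omega v\cdot x}]-e^{-\omega^2\|v\|^2/2}\,\mathbb EF\big|\le5\cdot2^{-q}e^{32M^2+1}+24M\gamma .$$

*Proof.* For complex $s$, define
$$G(s)=\sum_{j=1}^q\langle C_j,v^{\otimes j}\rangle s^j,\qquad W(s)=e^{s^2\|v\|^2/2+G(s)},\qquad Q(s)=\sum_{j=0}^q\langle\mathbb E[FP_j],v^{\otimes j}\rangle s^j .$$
On $|s|\le2M$ we have $|G|\le4M\gamma\le\frac12$ and $|Q-\mathbb EF|\le8M\gamma\le1$. Hence $|W|\le A:=e^{32M^2+1}$ and $|Q|\le2$ on this disc.

For $j\le q$, the $j$th Taylor coefficients of $W$ and $WQ$ are $\mathbb E(v\cdot x)^j/j!$ and $\mathbb E[F(v\cdot x)^j]/j!$, respectively. Let $S=\sum_{j<q}(\mathrm i\omega)^j\mathbb E[F(v\cdot x)^j]/j!$. Cauchy's estimates for $WQ$ give
$$|W(\mathrm i\omega)Q(\mathrm i\omega)-S|\le4A2^{-q}.$$
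Taylor's theorem for $e^{\mathrm iy}$, the evenness of $q$, and Cauchy's estimate for $W$ give
$$\big|\mathbb E[Fe^{\mathrm i\omega v\cdot x}]-S\big|\le M^q\,\mathbb E(v\cdot x)^q/q!\le A2^{-q}.$$
Finally, $|e^GQ-\mathbb EF|\le2|G||Q|+|Q-\mathbb EF|\le24M\gamma$ at $s=\mathrm i\omega$. ∎

### A.2. Finding the non-Gaussian directions

Lemma 11 needs bounds that decay exponentially in $j$. We obtain them from correlations that are only polynomially small.

A *$j$-form* is a $j$-linear map $T$ on $\mathbb R^d$ with values in $\mathbb R^{1\times1}$ or in $\mathbb R^{d\times d}$. For a set $I$ of slots, let $T_I$ be the flattening whose rows are indexed by the row index and the slots in $I$, and whose columns are indexed by the rest. Put $\|T\|_{\rm fl}=\max_I\|T_I\|$. We write $T[g]$ for the $(j-1)$-form obtained by inserting $g$ in the first slot.

Fix $\rho\in(0,\frac12]$ and $q\ge j\ge1$, and let $\sigma=\rho/\sqrt{6q\log(2d)}$.

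**PROBE$(T)$.**

1. Draw $g_1,\dots,g_j\sim N(0,\sigma^2I)$ independently. Set $T^0=T$ and $T^l=T^{l-1}[g_l]$.
2. Draw $l$ uniformly from $\{1,\dots,j\}$. Find $I$ and unit vectors $y,y'$ with $y^\top T^l_I\,y'=\|T^l\|_{\rm fl}$.
3. Return the vector $a$ with $a_i=y^\top T^{l-1}[e_i]_I\,y'/\|T^{l-1}\|_{\rm fl}$, or $a=0$ if $T^{l-1}=0$.

**Lemma 12.** *The output satisfies $\|a\|\le1$. If $\|v\|\le4$ and $\|T[v,\dots,v]\|>(2\rho)^j\|T\|_{\rm fl}$, then*
$$\Pr(a\cdot v>\rho)\ge p_0:=(2d)^{-100q^2/\rho^2}.$$

*Proof.* Let $S$ be a form with between $1$ and $q$ slots, and let $M_i=S[e_i]_I$. The block row and the block column formed by $M_1,\dots,M_d$ are both flattenings of $S$ of the kind above. Hence
$$\Big\|\sum_iM_iM_i^\top\Big\|\le\|S\|_{\rm fl}^2,\qquad\Big\|\sum_iM_i^\top M_i\Big\|\le\|S\|_{\rm fl}^2 .$$
The second bound gives $\|a\|\le1$. For a standard Gaussian vector $G$, Lemma 18 and a union bound over $I$ give
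$$\Pr\big(\|S[\sigma G]\|_{\rm fl}>\rho\|S\|_{\rm fl}\big)\le(2d)^q(2d)^{-3q}\le\tfrac14. \tag{1}$$

First analyze PROBE under the shifted law $g_l=v+\sigma G_l$. Fix unit vectors $y_0,y_0'$ with $y_0^\top T[v,\dots,v]y_0'=\|T[v,\dots,v]\|$. Call step $l$ *good* if
$$\|T^{l-1}[\sigma G_l]\|_{\rm fl}\le\rho\|T^{l-1}\|_{\rm fl}\qquad\text{and}\qquad y_0^\top T^{l-1}[G_l,v,\dots,v]\,y_0'\ge0 .$$
By (1) and the symmetry of $G_l$, each step is good with conditional probability at least $1/4$.

Suppose all steps are good. Then $y_0^\top T^l[v,\dots,v]y_0'$ is nondecreasing in $l$, so $\|T^j\|_{\rm fl}>(2\rho)^j\|T^0\|_{\rm fl}$. Hence some $l$ has $\|T^l\|_{\rm fl}>2\rho\|T^{l-1}\|_{\rm fl}$. If PROBE draws this $l$, then $a\cdot g_l>2\rho$ and $|a\cdot\sigma G_l|\le\rho$, so $a\cdot v>\rho$. The shifted probability of this event is therefore at least $4^{-j}/j$.

The likelihood ratio of the shifted law to the true law has second moment $e^{j\|v\|^2/\sigma^2}\le(2d)^{96q^2/\rho^2}$. By Cauchy–Schwarz, the true probability is at least $16^{-j}j^{-2}(2d)^{-96q^2/\rho^2}\ge p_0$. ∎

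### A.3. Proof of Proposition 7

In this subsection "poly" means $\mathrm{poly}(L/\tau)$.

**Fourier expansion.** By regularity and Chebyshev's inequality, there is $Y=C/\sqrt\tau\ge2$ such that $\Pr(|z\cdot x|>Y)\le\tau/10$ for all $z\in K$. Extend the restriction of $\ell$ to $[-Y,Y]$ by reflection to an $L$-Lipschitz function of period $4Y$. Its Fejér mean has the form
$$\sum_{|l|\le M}c_le^{\mathrm i\omega_ls},\qquad\omega_l=\frac{\pi l}{2Y},\qquad|c_l|\le1 .$$
It takes values in $[0,1]$, and its uniform error is at most $CLY(\log M)/M$. This is at most $\tau/10$ for some $M=\mathrm{poly}$. The coefficients $c_l$ are computable from $\ell$. With $F_l=c_le^{\mathrm i\omega_lu\cdot x}$, we obtain
$$\Big|\mathcal L(z)-\sum_{|l|\le M}\mathbb E\big[F_le^{\mathrm i\omega_l(z-u)\cdot x}\big]\Big|\le\frac\tau5\qquad(z\in K). \tag{2}$$
Choose an even $q=\mathrm{poly}$ and $\gamma=1/\mathrm{poly}$ so that the bound in Lemma 11 is at most $\tau/(5(2M+1))$. Then set
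$$\rho=\rho(L,\tau)=\min\Big\{\frac12\Big(\frac\gamma{128\psi}\Big)^3,\ \frac\tau{90M^3}\Big\}.$$

**The tensors.** Let $\mathcal T(u)$ consist of $C_1,\dots,C_q$ and the real and imaginary parts of $\mathbb E[F_lP_j]$, for $|l|\le M$ and $1\le j\le q$. For $j\ge3$, view $C_j$ as a matrix-valued $(j-2)$-form. View every other tensor of order $j$ as a scalar $j$-form. In all cases, a tensor of order $j$ has at least $j/3$ slots. By Lemma 10 and regularity, it satisfies $\|T\|_{\rm fl}\le(2\psi)^j$.

**Lemma 13.** *Let $\xi=\frac16(\gamma/(8\sqrt t))^q$. With probability $1-\delta$, a sample of size $(2t)^{\mathrm{poly}}\log(d/\delta)$ yields, simultaneously for all $u\in K$ and $T\in\mathcal T(u)$, estimates $\hat T$ with entrywise error at most $\xi$.*

*Proof.* Up to the factor $1/j!$ and the shift in $C_2$, the entries are joint cumulants of at most $q$ coordinates and at most one $F_l$. By Hölder's inequality and Lemma 16(d), every monomial $X$ of degree at most $q$ in the coordinates has $L^2$ norm at most $V=(Cq)^q$. The moment–cumulant formula has $q^{O(q)}$ terms, each a product of at most $q+1$ moments with a coefficient of size at most $q!$. It therefore suffices to estimate all $\mathbb EX$ and $\mathbb E[F_lX]$ to accuracy $\xi'=\xi q^{-Cq^2}=(2t)^{-\mathrm{poly}}$.

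Round $u$ toward zero to a point $\tilde u\in h\mathbb Z^d$. Then $\|u-\tilde u\|^2\le h\|u\|_1\le4h\sqrt t$. This changes each moment by at most $CMV\|u-\tilde u\|$, which is at most $\xi'/3$ for some $h=(2t)^{-\mathrm{poly}}$. There are at most $(2d+1)^{4\sqrt t/h}$ possible points $\tilde u$.

Clipping $X$ at $\pm3V^2/\xi'$ changes each moment by at most another $\xi'/3$. Estimate the clipped moments by sample means. Hoeffding's inequality and a union bound over $\tilde u$, $l$ and $X$ give accuracy $\xi'/3$ with the stated sample size. ∎

**CERTIFY$(u)$.** For each $T\in\mathcal T(u)$, of order $j$, find a tensor $\tilde T$ that is entrywise within $2\xi$ of $\hat T$ and has $\|\tilde T\|_{\rm fl}\le2(2\psi)^j$. If none is found, take $\tilde T=0$. Run PROBE$(\tilde T)$ independently $Cp_0^{-1}d\log(|\mathcal T(u)|/p_0)$ times. Return the set $\mathcal A$ of all outputs, together with $u/2$.

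Finding $\tilde T$ is a semidefinite feasibility problem of size $d^{O(q)}$. On the event of Lemma 13, $T$ satisfies both constraints with a factor $2$ to spare, so an approximate solver suffices. The stated bounds on size and time follow.

**Correctness.** By Lemma 20, with probability at least $3/4$, the outputs for each $\tilde T$ meet every halfspace that has probability at least $p_0$ under PROBE$(\tilde T)$. Assume this.

Let $z\in K$ and $v=z-u$, and suppose $\|v\|_{\mathcal A}\le\rho$. Then $\|v\|\le4$ and $\|v\|_1\le8\sqrt t$. No output lies in $\{a:a\cdot v>\rho\}$, so the hypothesis of Lemma 12 fails for every $\tilde T$. Hence, for $T$ of order $j$,
$$|\langle T,v^{\otimes j}\rangle|\le16(2\rho)^{j/3}\cdot2(2\psi)^j+3\xi(8\sqrt t)^j\le\frac{\gamma^j}2+\frac{\gamma^j}2 .$$
The factor $16$ accounts for the two matrix indices, when present. Thus Lemma 11 applies to every $F_l$, and (2) gives
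$$\big|\mathcal L(z)-\Gamma(\|z-u\|^2)\big|\le\frac{2\tau}5,\qquad\Gamma(s)=\sum_{|l|\le M}e^{-\omega_l^2s/2}\,\mathbb EF_l .$$
The function $\Gamma$ is $2M^3$-Lipschitz on $[0,\infty)$. Let $z,z'$ be as in Definition 5. Since $u/2\in\mathcal A$, we have $|u\cdot(z-z')|\le4\rho$, and so $\big|\|z-u\|^2-\|z'-u\|^2\big|\le9\rho$. Therefore
$$|\mathcal L(z)-\mathcal L(z')|\le\frac{4\tau}5+18M^3\rho\le\tau .\qquad∎$$

## B. Sparse Rounding

### B.1. The procedure

Let $\mathcal G$ consist of $0$ and the numbers $\pm(1+\eta)^{-l}$, $l=0,1,\dots$, of absolute value at least $\eta/(2\sqrt d)$. An *item* is a pair $(i,c)$, where $i$ is a coordinate and $c\in\mathcal G\cup(\{o_i\}\cap[-1,1])$ is a value. In this appendix the letter $c$ always denotes a value.

Put $\lambda=C\eta^{-3}\log(2N)$ and $\theta_c=e^{-\lambda c^2}$. Call an item *large* if $\lambda c^2\ge1$. Given a set $J$ of *pinned* items and a number $s$, let $\mathrm{LP}(J,s)$ minimize
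$$\Phi(p)=\sum_{(i,c)\notin J\text{ large}}c^2\,(p_{ic}-\theta_c)_+$$
over probability vectors $(p_{ic})_c$, one for each coordinate $i$, subject to
$$\sum_i\sum_{c\ne o_i}p_{ic}\le t,\qquad s-\eta\le\sum_{i,c}c^2p_{ic}\le\min\{1,s+\eta\},\qquad\Big\|\Big(\sum_cc\,p_{ic}\Big)_i-u\Big\|_{\mathcal A}\le3\eta,$$
$$p_{ic}=1\ \text{ for }(i,c)\in J,\qquad p_{ic}=0\ \text{ for }(i,c)\notin J\text{ with }|c|>\eta .$$
This is a linear program of size $\mathrm{poly}(N,d,1/\eta)$.

**ROUND$(o,u,\mathcal A,\eta)$.** Draw $J$ uniformly among the sets of at most $\eta^{-2}$ items, and draw $s$ uniformly from $\eta\mathbb Z\cap[0,1]$. Repeat at most $\lfloor\eta^{-2}\rfloor+1$ times:

1. Compute an optimal solution $p$ of $\mathrm{LP}(J,s)$. Abort if there is none.
2. If $\Phi(p)\le\eta^2$, draw the coordinates $z_i$ independently with $\Pr(z_i=c)=p_{ic}$, and return $z$.
3. Otherwise let $H$ be the set of large unpinned items with $p_{ic}\ge\theta_c$. Add each item of $H$ to $J$ independently with probability $\theta_c$.

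### B.2. Proof of Proposition 8

**Discretization.** Keep the coordinates with $z_i^*=o_i$, and round the others toward zero to $\mathcal G$. Each coordinate moves by at most $\max\{\eta|z_i^*|,\eta/\sqrt d\}$. The resulting vector $z^\circ$ therefore satisfies
$$\|z^\circ-z^*\|\le2\eta,\qquad\|z^\circ\|\le1,\qquad\|z^\circ-o\|_0\le t .$$
Let $S=\{(i,z_i^\circ):1\le i\le d\}$. With probability $(d/\eta)^{-O(\eta^{-2})}$, the initial $J$ is exactly $\{(i,c)\in S:|c|>\eta\}$ and $|s-\|z^\circ\|^2|\le\eta$. Assume this. The indicator vector of $S$ is then feasible as long as $J\subseteq S$.

**Pinning makes progress.** Suppose $J\subseteq S$ and $\Phi(p)>\eta^2$. By optimality, the derivative of $\Phi$ at $p$ in the direction of the indicator vector of $S$ is nonnegative. An item of $H\cap S$ contributes $c^2(1-p_{ic})$ to this derivative. An item of $H\setminus S$ with $p_{ic}>\theta_c$ contributes $-c^2p_{ic}$. All other items contribute $0$. Hence
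$$\sum_{H\cap S}c^2\ \ge\sum_{(i,c)\in H:\ p_{ic}>\theta_c}c^2p_{ic}\ \ge\ \Phi(p)>\eta^2. \tag{3}$$
Large items have $\theta_c\le1/e$, and
$$\sum_H\theta_c\le\sum_Hp_{ic}\le\lambda\sum_{i,c} c^2p_{ic}\le\lambda .$$
So step 3 pins exactly $H\cap S$ with probability at least
$$\prod_{H\cap S}e^{-\lambda c^2}\prod_H(1-\theta_c)\ge e^{-\lambda}e^{-2\lambda}.$$
By (3) and $\|z^\circ\|\le1$, this can happen fewer than $\eta^{-2}$ times. The procedure therefore samples a vector in step 2 with conditional probability at least $e^{-3\lambda/\eta^2}$.

**Sampling succeeds.** Suppose $\Phi(p)\le\eta^2$. When a large unpinned item $(i,c)$ is drawn, mark it independently with probability $(p_{ic}-\theta_c)_+/p_{ic}$. Write $z=z^{\rm pin}+z'+z''$ for the pinned, unmarked and marked coordinates. The vector $z^{\rm pin}$ is deterministic. We use four estimates.

1. We have $\mathbb E\|z''\|^2=\Phi(p)\le\eta^2$. So $\|z''-\mathbb Ez''\|\le3\eta$ except with probability $1/9$.

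2. The $z_i'$ are independent, and $\Pr(z_i'=c)\le\theta_c$ for every large $c$. Since $\mathcal G$ is geometric,
$$\mathbb Ee^{\lambda z_i'^2/2}\le e^{1/2}+\sum_{c\text{ large}}e^{-\lambda c^2/2}\le C/\eta .$$
By Jensen's inequality, $z_i'$ is subgaussian with variance proxy $C\log(1/\eta)/\lambda$. Hoeffding's inequality for subgaussian sums gives, for each $a\in\mathcal A$,
$$\Pr\big(|a\cdot(z'-\mathbb Ez')|>\eta\big)\le2\exp\Big(-\frac{\eta^2\lambda}{C\log(1/\eta)}\Big)\le\frac1{9N}.$$

3. Unpinned coordinates have $|z_i|\le\eta$, so $\mathrm{Var}\|z\|^2\le\eta^2$. Thus $\|z\|^2$ is within $3\eta$ of its mean except with probability $1/9$.

4. By Lemma 19, $\|z-o\|_0\le t$ with probability at least $1/2$.

With probability at least $\frac12-\frac13=\frac16$, all four conclusions hold, the second for every $a\in\mathcal A$. Then $\|z-u\|_{\mathcal A}\le3\eta+\eta+3\eta$. Comparing $\|z\|^2$ successively with its mean, with $\|z^\circ\|^2$ and with $\|z^*\|^2$ gives
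$$\big|\|z\|^2-\|z^*\|^2\big|\le3\eta+2\eta+4\eta .$$
The product of the three success probabilities is $(Nd)^{-O(\eta^{-5})}$. ∎

## C. Proof of Lemma 9

The first claim is Theorem 17. For the second, rotate so that $\bar w=e_1$, and let $\nu$ be the conditional distribution. By Lemma 16(a) and (c), the band has mass at least $c\min\{b,1\}$, and
$$\mathbb E\big[(a\cdot x)^2\,\mathbf 1\{|x_1|\le b\}\big]\le C\min\{b,1\}$$
for every unit vector $a$. Hence $\mathbb E_\nu xx^\top\preceq CI$. This bounds the mean of $\nu$ and, by Theorem 17, its Poincaré constant.

It remains to bound $\|\mathbb E_\nu xx^\top-I\|_F$. After splitting a symmetric matrix into its positive and negative parts, it suffices to show
$$|\mathbb E_\nu h-\mathbb E_{D_X}h|\le C\qquad\text{for }h(x)=x^\top Ax,\quad A\succeq0,\quad\|A\|_F\le1 .$$
The Poincaré inequality gives $\mathrm{Var}(h)\le C$ under both distributions. If $b\ge1/18$, the band has constant mass and Cauchy–Schwarz finishes the proof.

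Let $b<1/18$, let $\pi$ be the density of $D_X$, and define
$$H(s,a)=\int_{\mathbb R^{d-1}}\pi(s,x')\,\mathbf 1\{h(s,x')\le a\}\,dx' .$$
Since $h$ is convex, Prékopa's theorem shows that $H$ is log-concave in $(s,a)$. Let $c_0$ be the constant of Lemma 16(a).

By Chebyshev's inequality, there is $a_1=\mathbb E_{D_X}h+C$ with $\Pr_{D_X}(h>a_1)\le c_0/36$. Each of the intervals $\pm[\frac1{18},\frac19]$ then contains a point $s$ with $H(s,a_1)\ge c_0/2$. By log-concavity,
$$H(s,a_1)\ge c_0/2\qquad\text{for all }|s|\le1/18. \tag{4}$$
The band has mass at most $2b$, so $\nu(h\le a_1)\ge c_0/2$. Chebyshev's inequality under $\nu$ now gives $\mathbb E_\nu h\le\mathbb E_{D_X}h+C$.

Conversely, choose $a_2=\mathbb E_\nu h+C$ with $\nu(h\le a_2)\ge1/2$. The band has mass at least $2bc_0$, so $H(s_0,a_2)\ge c_0/2$ for some $s_0$. Taking midpoints with the points in (4) shows that $H(\cdot,\frac{a_1+a_2}2)\ge c_0/2$ on an interval of length $1/18$. Thus $\Pr_{D_X}(h\le\frac{a_1+a_2}2)\ge c_0/36$. Chebyshev's inequality gives $\mathbb E_{D_X}h\le\frac{a_1+a_2}2+C$, which rearranges to $\mathbb E_{D_X}h\le\mathbb E_\nu h+C$. ∎

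## D. PACF Guarantee, Sample Complexity, and Label Complexity

The function $f_\zeta$ is lower semicontinuous by Fatou's lemma, so $\mathcal H_t^\alpha$ is compact. The error is continuous on the unit sphere, so some $w^*\in\mathcal H_t^\alpha$ attains $\mathrm{OPT}$.

By Lemma 9, both tasks of Section 4.2 satisfy Definition 4. Here we use that $(x-x')/\sqrt2$ is isotropic log-concave. In phase $k$, write $z^*=(w^*-w_{k-1})/r_k$.

**Lemma 14.** *Suppose that $\|z^*\|\le1$ and that the samples of both tasks satisfy the conclusion of Proposition 7. With probability at least $d^{-\mathrm{poly}(1/(\mu\beta))}$, Algorithm 2 returns $z$ with $\|z\|\le2$, $\|w(z)\|_0\le t$, and*
$$\big|\|w(z)\|-1\big|\le5\rho,\qquad|\mathcal L_1(z)-\mathcal L_1(z^*)|\le\tau_1,\qquad|\mathcal L_2(z)-\mathcal L_2(z^*)|\le\beta/8 .$$

*Proof.* The vector $z^*$ is $2t$-sparse, so it lies in $K$. Also $\|z^*-o\|_0\le t$. Call an iteration *correct* if both calls to CERTIFY succeed and one of the following holds:

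- $\|z^*-u\|_{\mathcal A}>\eta$, and step 3 is executed with a vector $a$ such that $a\cdot(z^*-u)>\eta$;
- $\|z^*-u\|_{\mathcal A}\le\eta$, and ROUND is called and succeeds for $z^*$.

By Propositions 7 and 8, each iteration is correct with conditional probability at least $d^{-\mathrm{poly}(1/(\mu\beta))}$. Projection onto $K$ does not increase the distance to $z^*$. So a correct iteration of the first kind decreases $\|z^*-u\|^2$ by more than $\eta^2$, and there are fewer than $\eta^{-2}$ of these in a row. With the stated probability, all iterations are correct and the last is of the second kind.

In that case the output has $\|z\|^2\le1+\rho$ and is $2t$-sparse, so $z\in K$. Both certificates apply to the pair $z,z^*$, which gives the two risk bounds. Finally, $w_{k-1}\in\mathcal A$ gives $|w_{k-1}\cdot(z-z^*)|\le2\rho$. Hence $\big|\|w(z)\|^2-\|w^*\|^2\big|\le5\rho$, which implies the bound on $\|w(z)\|$. ∎

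**Lemma 15.** *Condition on the success of all earlier phases. With probability at least $1-5\delta'$, phase $k$ produces $w_k\in\mathcal H_t$ with $f_{(1+\beta)\zeta}(w_k)\le\alpha+\beta$, and:*

*(a) if $\|w^*-w_{k-1}\|\le r_k$, then $\mathrm{err}_D(w_k)\le\mathrm{OPT}+12\mu_0r_k$;*

*(b) if $k\ge2$, then $\mathrm{err}_D(w_k)\le\mathrm{err}_D(w_{k-1})+5\mu_0r_k$.*

*Proof.* We assume five events, each of which fails with probability at most $\delta'$.

- The samples of each of the two tasks satisfy the conclusion of Proposition 7.
- If $\|z^*\|\le1$, one of the $R$ proposals is as in Lemma 14.
- All estimates of $g$ in step 3 are accurate to $\beta/4$, by Hoeffding's inequality.
- The empirical error on the $m$ labeled instances is within $\tau_1$ of $\mathrm{err}_{D_k}$ on all of $\mathcal H_t$. This holds because $\mathcal H_t$ has VC dimension $O(t\log d)$.

The requirements on $m$ involve neither $\alpha$, $\beta$ nor $\zeta$.

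*Fairness.* Let $w$ be a unit vector and put $\Delta=|w\cdot(x-x')|$. If $(1+\beta)\zeta<\Delta<\zeta+\beta^2/16$, then $\zeta<\beta/16$ and $\Delta<\beta/8$. By Lemma 16(a), this has probability at most $\beta/4$. Hence
$$f_{(1+\beta)\zeta}(w)\le g(w)+\beta/4 .$$
Every newly kept candidate has $g\le\alpha+3\beta/4$, so it meets the fairness bound. For $k\ge2$, the vector $w_{k-1}$ meets it by the earlier phases.

*Outside the band.* Let $k\ge2$ and $\|z\|\le2$. Let $\bar x$ be the projection of $x$ onto a plane containing $w_{k-1}$ and $z$. If $x\notin B_k$ and $w(z)$ disagrees with $w_{k-1}$ on $x$, then
$$\bar br_k<|w_{k-1}\cdot\bar x|\le2r_k\|\bar x\| .$$
So $\|\bar x\|>\bar b/2$, and $\bar x$ lies in a cone of angular measure at most $Cr_k$. By Lemma 16(c), this has probability at most $Cr_ke^{-c\bar b}\le\mu_0r_k$. For $k=1$ there is nothing outside the band.

*Inside the band.* Let $\pi_k=\Pr(x\in B_k)\le2\bar br_k$. For every kept vector $w$,
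$$\pi_k\big(\mathrm{err}_{D_k}(w_k)-\mathrm{err}_{D_k}(w)\big)\le2\tau_1\pi_k\le4\mu_0r_k. \tag{5}$$
Taking $w=w_{k-1}$ and adding the contribution from outside the band proves (b).

For (a), let $z$ be as in Lemma 14 and put $\tilde w=w(z)/\|w(z)\|$. We have $g(w^*)\le f_\zeta(w^*)\le\alpha$, and $g$ is $32/\beta^2$-Lipschitz. Therefore
$$g(\tilde w)\le\alpha+\beta/8+160\rho/\beta^2\le\alpha+\beta/4,$$
so $\tilde w$ is kept. In particular, phase 1 does not abort.

Next, $\mathcal L_1(z^*)\le\mathrm{err}_{D_k}(w^*)$ and
$$\mathrm{err}_{D_k}(\tilde w)\le\mathcal L_1(z)+\Pr_{D_k}\big(|w(z)\cdot x|\le\mu_0r_k\big).$$
Since $\|w(z)\|\ge1/2$, Lemma 16(a) gives
$$\pi_k\big(\mathrm{err}_{D_k}(\tilde w)-\mathrm{err}_{D_k}(w^*)\big)\le\pi_k\tau_1+4\mu_0r_k\le6\mu_0r_k .$$
Add (5) for $w=\tilde w$, and add $2\mu_0r_k$ for the disagreement of $w_k$ and $w^*$ outside the band. This proves (a). ∎

**Proof of Theorem 6.** Assume the conclusion of Lemma 15 in every phase. Sparsity and fairness of $\hat w$ follow at once.

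Let $k$ be the last phase with $\|w^*-w_{k-1}\|\le r_k$. Such a phase exists, because the inequality holds for $k=1$. Apply Lemma 15(a) in phase $k$ and Lemma 15(b) in all later phases. This gives
$$\mathrm{err}_D(\hat w)\le\mathrm{OPT}+17\mu_0r_k .$$
If $k=k_{\max}$, then $r_k\le\epsilon$ and we are done. Otherwise $\|w^*-w_k\|>r_k/2$, and Lemma 16(b) gives
$$\frac{c_1r_k}2\le\mathrm{err}_D(w_k)+\mathrm{err}_D(w^*)\le2\,\mathrm{OPT}+\frac{c_1r_k}4 .$$
So $r_k\le8\,\mathrm{OPT}/c_1$, and hence $17\mu_0r_k\le\mu\,\mathrm{OPT}$.

The algorithm queries $k_{\max}m$ labels. Each band has mass at least $c\epsilon$, so rejection sampling in a phase needs at most $Cm/\epsilon$ instances, except with probability $\delta'$. The total failure probability is at most $6k_{\max}\delta'=\delta$. The bounds on unlabeled instances and on time follow from the values of $m$, $n$ and $R$, together with Propositions 7 and 8. ∎

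## E. Auxiliary Lemmas

**Lemma 16** (Standard; see Lovász & Vempala, 2007, and Awasthi et al., 2017). *There are absolute constants $c_0,c_1\in(0,1]$ such that (a)–(c) hold for every isotropic log-concave $x$.*

*(a) For a unit vector $w$, the density of $w\cdot x$ is at most $1$ everywhere and at least $c_0$ on $[-\frac19,\frac19]$.*

*(b) For unit vectors $w,w'$, we have $\Pr(\mathrm{sign}(w\cdot x)\ne\mathrm{sign}(w'\cdot x))\ge c_1\|w-w'\|$.*

*(c) Every two-dimensional marginal has density at most $Ce^{-c\|\bar x\|}$ at $\bar x$.*

*(d) Every real log-concave random variable $Z$ satisfies $\|Z\|_{L^p}\le Cp\|Z\|_{L^2}$ for $p\ge2$.*

**Theorem 17** (KLS; Bizeul et al., 2026, Theorem 1.1; see also Balasubramanian & Kasiviswanathan, 2026). *Every log-concave probability measure on $\mathbb R^d$ satisfies $\mathrm{Var}(h)\le C\,\|\mathrm{Cov}(x)\|\;\mathbb E\|\nabla h\|^2$ for all smooth $h$, where $C$ is an absolute constant.*

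**Lemma 18** (Tropp, 2012). *Let $M_i$ be $d_1\times d_2$ matrices with $\|\sum_iM_iM_i^\top\|\le\sigma^2$ and $\|\sum_iM_i^\top M_i\|\le\sigma^2$. For independent standard Gaussian variables $G_i$ and $s>0$,*
$$\Pr\Big(\Big\|\sum_iG_iM_i\Big\|>s\sigma\Big)\le(d_1+d_2)e^{-s^2/2}.$$

**Lemma 19** (Jogdeo & Samuels, 1968). *If a sum of independent Bernoulli variables has mean at most an integer $t$, then it is at most $t$ with probability at least $1/2$.*

**Lemma 20** (Blumer et al., 1989). *Let $p,\delta\in(0,\frac12]$. For any distribution on $\mathbb R^d$, with probability $1-\delta$, a sample of size $Cp^{-1}(d\log\frac1p+\log\frac1\delta)$ meets every affine halfspace of probability at least $p$.*
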